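# SCED Scheduling Without a Strict Service Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a scheduler can guarantee service curves to a set of flows by controlling their access to a FIFO network element that offers only a minimum (non-strict) service curve to the aggregate. For fluid-flow traffic, we give a schedulability condition and a variant of Service Curve Earliest Deadline First (SCED) that attains it. The condition is sufficient for arbitrary curves. If the flows have concave envelopes and convex max-plus service curves, it is also necessary, for every causal scheduler. The usual SCED condition remains valid for all sets of flows exactly when the max-plus service curve of the element is convex. A sufficient condition is provided for packet-level traffic.

## I. Introduction

Service Curve Earliest Deadline First (SCED) [1] divides the capacity of a link into per-flow guarantees of arbitrary shape. In the fluid-flow treatment by Liebeherr [2], the link has a strict service curve $C$, and flow $j$ has an envelope $E_j$ and requests a minimum service curve $S_j$. By [2, Theorem 1], SCED meets all requests if

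$$\sum_j E_j\otimes S_j(t)\le [C(t)-\ell_{\max}]^+\quad\text{for all }t\ge0, \tag{1}$$

where $\ell_{\max}$ is the largest packet size, and $\ell_{\max}=0$ for preemptive scheduling.

This theorem assumes a *strict* service curve, but delivers only *minimum* service curves. It therefore cannot be applied to its own conclusion. A customer who has obtained a service curve $C$ from a SCED scheduler, or from a path of such schedulers, cannot use it to divide $C$ among its own flows. We ask when such a division is possible.

A small example shows the difficulty. Let $C(t)=b+rt$, $S_1(t)=b$ and $S_2(t)=rt$ for $t>0$, so that $S_1+S_2=C$. Suppose that flow 2 has a large backlog, which the customer passes on as fast as $C$ allows. The provider may then deliver exactly $b+rt$. A later burst of size $b$ from flow 1 is owed immediate service, but needs time $b/r$. The customer must thus decide how much traffic to hold back, in addition to choosing its order.

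Existing work approaches the question from several sides. Hierarchical Fair Service Curve scheduling [3] obtains its guarantees by scheduling all leaf classes directly at the link. Xu and Andersland [4] characterize all feasible schedules for very general guarantees, at a server of constant capacity. For a non-strict service curve, per-flow service curves are known under FIFO multiplexing [5], [6]. Under blind multiplexing, Hamscher, Constantin and Schmitt [7] obtain delay bounds from lower bounds on the arrivals, and Bouillard [8] shows that a subadditive $C$ leaves $[C-E]^+$ to a flow whose cross traffic has envelope $E$. These results analyze a given multiplexer, and they depend on envelopes for the cross traffic.

The closest algorithmic precedent is the lazy scheduling of Moser, Brunelli, Thiele and Benini [9] for energy harvesting devices. With a constant harvesting rate, their battery and peak power act like the curve $\min\{pt,b+rt\}$, for which they give an optimal online scheduler and a demand-based admission test. We borrow from them the idea of postponing work in order to protect later, more urgent arrivals.

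In this paper, we treat an arbitrary curve $C$. Let $G=\sum_jE_j\otimes S_j$. We define a closure $C^G\le C$ and show that, for fluid-flow traffic, a variant of SCED meets all guarantees if $G\le C^G$. If the flows have concave envelopes and convex max-plus service curves, no causal scheduler can do better, even with feedback from the provider. This class contains all service curves for which deadlines are computed in [2]. The same class describes the providers whose guarantee can be divided without loss: $G\le C$ suffices for all sets of flows if and only if the max-plus counterpart of $C$ is convex.

Sec. II introduces the model and the closure, and Sec. III the scheduler. Sec. IV proves the schedulability condition, which is evaluated for several classes of curves in Sec. V. Sec. VI extends the sufficient condition to packets.

## II. Dividing a Minimum Service Curve

We use the continuous-time network calculus of [2], [10]. Let $\mathcal F_o$ be the set of left-continuous, non-decreasing functions $H:\mathbb R\to[0,\infty]$ that vanish for $t\le0$. It is closed under the convolution $H_1\otimes H_2(t)=\inf_{0\le s\le t}\{H_1(s)+H_2(t-s)\}$. The function $\delta_d$ is zero for $t\le d$ and infinite otherwise. The max-plus counterpart of $H$ is $H^\uparrow(\nu)=\sup\{t\mid H(t)\le\nu\}$, and $H^\uparrow(0)$ is the *latency* of $H$.

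A finite $H\in\mathcal F_o$ with latency $T$ is *delayed concave* if it is concave on $(T,\infty)$. Equivalently, $H^\uparrow$ is convex on $[0,\infty)$. Examples are latency-rate curves, token buckets, and steps $b\,\mathbf 1_{t>d}$. The class is closed under convolution, under convolution with $\delta_d$, and under $H\mapsto[H-\ell]^+$ for $\ell\ge0$.

We consider a finite set $\mathcal N$ of flows with finite arrival functions $A_j\in\mathcal F_o$, where $A_j(t)$ counts the arrivals in $[0,t)$. Flow $j$ has an envelope $E_j\in\mathcal F_o$, that is, $A_j(t+s)-A_j(t)\le E_j(s)$, and we assume $E_j(s)>0$ for $s>0$. An unconstrained flow has $E_j=\delta_0$. The requested service curve is $S_j\in\mathcal F_o$. We set

$$A=\sum_jA_j,\qquad G_j=E_j\otimes S_j,\qquad G=\sum_jG_j .$$

A scheduler buffers the arrivals and releases them as one ordered stream, preserving the order within each flow. The cumulative releases are $B\in\mathcal F_o$, with $B\le A$. The stream enters a FIFO element, called the *carrier*, about whose output $D$ we know only that

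$$B\otimes C\le D\le B .$$

Throughout, $C\in\mathcal F_o$ and $G$ are finite. The scheduler *guarantees* $\{S_j\}$ if the per-flow outputs satisfy $D_j\ge A_j\otimes S_j$ for all such carriers and all arrivals that conform to the envelopes.

A *causal* scheduler bases its decisions on past arrivals and, possibly, on the past output of the carrier. Our impossibility results use only one consequence of this. If two runs have the same arrivals in $[0,s)$, and the carrier imposes no delay during $[0,s)$ in either run, then their release functions agree on $[0,s]$. The flows are *schedulable* if some causal scheduler guarantees $\{S_j\}$.

We call $F:[0,\infty)\to\mathbb R$ *$G$-subadditive* if

$$F(x+y-\tau)+G(\tau)\le F(x)+F(y)\quad\text{whenever }\tau\le\min\{x,y\}\text{ and }G(\tau)>0. \tag{2}$$

To interpret (2), take two time windows of lengths $x$ and $y$ that overlap by $\tau$. When the second window opens, the scheduler must have saved an amount $G(\tau)$ of the first window's guarantee for traffic that may still arrive. If that traffic does not arrive, the saved amount is lost.

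A $G$-subadditive function is $G'$-subadditive for every $G'\le G$. By concavity, every delayed concave $H$ is $H$-subadditive.

Starting from $C_0=C$, define

$$C_{k+1}(z)=\min\Bigl\{C_k(z),\ \inf\{C_k(x)+C_k(y)-G(\tau)\}\Bigr\}, \tag{3}$$

where the infimum is over all $x,y,\tau$ as in (2) with $x+y-\tau=z$. The *closure* of $C$ is the decreasing limit $C^G=\lim_kC_k$. It may take the value $-\infty$.

**Lemma 1.** *We have $G\le C^G$ if and only if there is a $G$-subadditive $F$ with $G\le F\le C$.*

*Proof.* Such an $F$ satisfies $F\le C_k$ for all $k$ by induction, hence $G\le F\le C^G$. Conversely, if $G\le C^G$, then $C^G$ is finite. Letting $k\to\infty$ in $C_{k+1}(x+y-\tau)+G(\tau)\le C_k(x)+C_k(y)$ shows that $F=C^G$ satisfies (2). ∎

## III. SCED With a Reserve

As in [2], bit $\nu$ of flow $j$ receives the deadline $d\ell_j(\nu)=(A_j\otimes S_j)^\uparrow(\nu)$. Traffic is released in deadline order, with ties between flows broken by flow index. It remains to specify how much is released.

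By [2, Lemma 2], the traffic of flow $j$ with a deadline before $t$ consists of its first $A_j\otimes S_j(t)$ bits. The arrivals in $[0,s)$ with a deadline before $t$ are therefore

$$A^{<t}(s)=\sum_j\min\{A_j(s),\,A_j\otimes S_j(t)\}.$$

This quantity is known at time $s$, since terms $A_j(v)+S_j(t-v)$ with $v>s$ do not affect the minimum. For $s\le u$ we write $A^{<t}(s,u)=A^{<t}(u)-A^{<t}(s)$. This difference is non-decreasing in $t$ and at most $A(u)-A(s)$. Restricting the infimum in $A_j\otimes S_j(t)$ to $[s,t]$ and using the envelopes gives

$$A^{<t}(s,t)=\sum_j\bigl[A_j\otimes S_j(t)-A_j(s)\bigr]^+\le G(t-s). \tag{4}$$

For $0\le s\le t$, define the *reserve*

$$R(s,t)=\inf_{0\le v\le s}\bigl\{G(t-v)-A^{<t}(v,s)\bigr\}. \tag{5}$$

It bounds the traffic with a deadline before $t$ that can still arrive from time $s$ on, and plays a role similar to the conditional spectrum in [4]. For $s\le u\le t$ we have

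$$A^{<t}(s,t)\le R(s,t)\le G(t-s), \tag{6}$$

$$A^{<t}(s,u)+R(u,t)\le R(s,t). \tag{7}$$

The first inequality in (6) follows from (4), and the second from the choice $v=s$. For (7), restrict the infimum in $R(u,t)$ to $v\le s$.

Now fix a $G$-subadditive $F$ with $G\le F\le C$. *SCED with a reserve* releases as much as possible, subject to

$$B(s)+R(s,t)\le B(u)+F(t-u)\quad\text{for all }0\le u\le s<t\text{ with }R(s,t)>0. \tag{8}$$

This is a greedy shaper with a time-varying envelope [11], and it has an explicit solution. A *chain* consists of times $0\le u_0\le\dots\le u_m$, where $m\ge0$, and times $t_i>u_i$ with $R(u_i,t_i)>0$ for $i=1,\dots,m$. It *ends* at $u_m$ and has the *value*

$$\beta=A(u_0)+\sum_{i=1}^m\bigl(F(t_i-u_{i-1})-R(u_i,t_i)\bigr). \tag{9}$$

Let $B^\circ(s)$ be the infimum of the values of all chains that end at $s$. It depends only on arrivals in $[0,s)$. By (6) and $F\ge G$, each term of the sum is non-negative, so $0\le B^\circ\le A$.

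The function $B^\circ$ is non-decreasing. To see this, take a chain that ends at $s$, and let $s'<s$. If $u_0\ge s'$, its value is at least $A(s')\ge B^\circ(s')$. Otherwise, cut the chain at the first $u_i\ge s'$ and replace $u_i$ by $s'$. By (7), this gives a chain that ends at $s'$ and has no larger value.

The release function $B$ of the scheduler is the left-continuous version of $B^\circ$. Note that it does not depend on the output of the carrier.

## IV. Schedulability Condition

### A. Preliminary Results

The first lemma of this section removes the carrier from the problem. For fixed arrivals, consider the condition

$$B(s)+A^{<t}(s,t)\le B(u)+C(t-u)\quad\text{for all }s,u\in[0,t]\text{ with }A^{<t}(s,t)>0. \tag{10}$$

Here, $u$ may lie on either side of $s$.

**Lemma 2.** *Fix the arrivals.*

*(a) If traffic is released in deadline order and $B$ satisfies (10) for all $t$, then $D_j\ge A_j\otimes S_j$ for all $j$ and every carrier.*

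*(b) If a causal scheduler achieves $D_j\ge A_j\otimes S_j$ for all $j$ and every carrier, then its release function for the carrier without delay ($D=B$) satisfies (10) for all $t$.*

*Proof.* (a) Use the number of released bits as a clock. On this clock, the scheduler is a link of rate one, and traffic that arrives at time $s$ becomes available at position $B(s)$. Traffic with a deadline before $t$ has preemptive priority. By the input-output formula of a constant-rate link, the amount of such traffic among the first $y\le B(t)$ released bits is

$$\inf_{s\ge0}\bigl\{A^{<t}(s)+[y-B(s)]^+\bigr\}.$$

Set $y=D(t)\ge B\otimes C(t)$. For each $s$, either $A^{<t}(s)=A^{<t}(t)$, or (10) gives $y-B(s)\ge A^{<t}(s,t)$. The infimum is thus at least $A^{<t}(t)$. Since the carrier is FIFO, all traffic with a deadline before $t$ has departed, which means $D_j(t)\ge A_j\otimes S_j(t)$.

(b) Fix $s,u,t$ as in (10), and let $w=\max\{s,u\}$. Consider the carrier that maps an input $B'$ to

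$$D'(v)=\min\Bigl\{B'(v),\ \max\{B'(w),\,B'(u)+C(v-u)\}\Bigr\}.$$

It imposes no delay before $w$. For $v>w$ we have $D'(v)\ge\min\{B'(v),B'(u)+C(v-u)\}\ge B'\otimes C(v)$, so it offers the service curve $C$. By causality, $D'=B'=B$ on $[0,w]$.

From $D'_j(s)\le A_j(s)$ and the guarantee, we get $D'_j(t)-D'_j(s)\ge[A_j\otimes S_j(t)-A_j(s)]^+$. Summing over the flows yields

$$B(s)+A^{<t}(s,t)\le D'(t)\le\max\{B(s),\,B(u)+C(t-u)\}.$$

Since $A^{<t}(s,t)>0$, the maximum is attained by its second term. ∎

For $u\le s$, condition (10) is built into the rule (8). The next lemma also covers $u>s$, and so shows that the reserves never hold traffic back for too long. For fixed $s$ and $s\le w\le t$, let

$$P(w,t)=A^{<t}(s,w)+R(w,t).$$

By (7), $P$ is non-increasing in $w$. By (6), it is at least $A^{<t}(s,t)$.

**Lemma 3.** *Fix $s\ge0$. If a chain ends at $u$ and has value $\beta$, then*

$$B^\circ(s)+P(\max\{s,u\},t)\le\beta+F(t-u) \tag{11}$$

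*for all $t\ge\max\{s,u\}$ with $R(s,t)>0$.*

*Proof.* If $u\le s$, append a step with $u_{m+1}=s$ and $t_{m+1}=t$. This gives $B^\circ(s)\le\beta+F(t-u)-R(s,t)$, which is (11).

For $u>s$, we use induction on $m$, for all $t$ simultaneously. If $m\ge1$, let $\beta'$ and $u'$ be the value and the end of the chain without its last step.

Suppose first that $m\ge1$ and $t_m\le t$. Then

$$\begin{aligned}
\beta+F(t-u)&\ge\beta'+F(t_m-u')-G(t_m-u)+F(t-u)\\
&\ge\beta'+F(t-u')\\
&\ge B^\circ(s)+P(u,t).
\end{aligned}$$

The first line uses (6). The second applies (2) with $\tau=t_m-u$, which is permitted because $G(\tau)\ge R(u,t_m)>0$. The third uses (11) for the shorter chain and the monotonicity of $P$.

In the remaining cases, it suffices to show $\beta\ge B^\circ(s)+A^{<t}(s,u)$, because $R(u,t)\le F(t-u)$. If $m=0$, this follows from $\beta=A(u)\ge A(s)+A^{<t}(s,u)$ and $A(s)\ge B^\circ(s)$. If $m\ge1$ and $t_m>t$, then $R(s,t_m)\ge R(u,t_m)>0$. We can therefore apply (11) to the shorter chain with $t_m$ in place of $t$, and obtain

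$$\begin{aligned}
\beta&=\beta'+F(t_m-u')-R(u,t_m)\\
&\ge B^\circ(s)+P(u,t_m)-R(u,t_m)\\
&=B^\circ(s)+A^{<t_m}(s,u)\ \ge\ B^\circ(s)+A^{<t}(s,u).
\end{aligned}$$

This completes the induction. ∎

### B. Main Result

**Theorem 1.** *For fluid-flow traffic with arbitrary envelopes and service curves, the flows are schedulable if*

$$G(t)\le C^G(t)\quad\text{for all }t\ge0. \tag{12}$$

*In this case, SCED with a reserve guarantees $\{S_j\}$ for every $G$-subadditive $F$ with $G\le F\le C$.*

The scheduler and the proof use the envelopes only through (4). Hence, $G$ may be replaced throughout by any finite function in $\mathcal F_o$ for which (4) holds.

*Proof.* A suitable $F$ exists by Lemma 1. Let $s,u\in[0,t]$ with $A^{<t}(s,t)>0$. Then $s<t$, and $R(s,t)>0$ by (6). Taking the infimum in (11) over all chains that end at $u$ gives

$$B^\circ(s)+A^{<t}(s,t)\le B^\circ(u)+C(t-u).$$

It remains to pass to $B$. We have $B(s)\le B^\circ(s)$ and $B(0)=B^\circ(0)=0$, which settles $u=0$. For $u>0$, apply the inequality to $u-\eta$ and $t-\eta$, and let $\eta\downarrow0$. By the formula in (4), $A^{<t}(s,t)$ is left-continuous in $t$, so we obtain (10). The claim follows from Lemma 2(a). ∎

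**Theorem 2.** *Assume fluid-flow traffic, and let each $G_j=E_j\otimes S_j$ be delayed concave. If the flows are schedulable, then (12) holds.*

The hypothesis holds if each $E_j$ is concave or $\delta_0$, and each $S_j$ is delayed concave or a delay guarantee $\delta_d$. It places no restriction on $C$, and the sum $G$ need not be delayed concave. Some hypothesis on the flows is needed, since a single flow can always be given all of $C$.

The proof constructs $F$ from the behavior of the scheduler on arrivals that keep their bursts for the last moment.

*Proof.* Flows with $G_j\equiv0$ will send nothing. For the others, let $d_j$ be the latency of $G_j$, and let $K_j(x)=G_j(x+d_j)$. If $S_j(t)>0$ for some $t<d_j$, then $G_j(d_j)\ge\min\{S_j(t),E_j(d_j-t)\}>0$, which is false. Hence $S_j(d_j)=0$ by left-continuity, and therefore $K_j\le E_j$.

Let $\mu_j$ be the measure with $\mu_j((-\infty,x))=G_j(x)$. It consists of a possible atom at $d_j$ and a non-increasing density on $(d_j,\infty)$. Thus, a set of Lebesgue measure $x>0$ has $\mu_j$-measure at most $K_j(x)$.

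A *horizon* is a non-increasing, right-continuous step function $\theta:[0,\infty)\to[0,\infty)$ with finitely many steps. It defines the arrivals

$$A_j^\theta(s)=\mu_j\bigl(\{\theta(v)-v\mid 0\le v<s\}\bigr).$$

The map $v\mapsto\theta(v)-v$ is injective and preserves Lebesgue measure. So $A_j^\theta$ has the envelope $K_j$, and hence $E_j$. The envelope $K_j$ and $S_j\ge G_j$ also give, for all $t'$,

$$A_j^\theta\otimes S_j(t')\ge A_j^\theta\otimes G_j(t')\ge A_j^\theta(t'-d_j).$$

Fix a causal scheduler that guarantees $\{S_j\}$. Let $B^\theta$ be its release function for these arrivals and the carrier without delay.

Call $(\theta,s,t)$ *admissible* if $s\ge0$, $G(t-s)>0$, and $\theta=t$ on $[s,\infty)$. For such a triple and $t'>t$, each flow with $G_j(t-s)>0$ satisfies

$$A_j^\theta(t'-d_j)-A_j^\theta(s)=\mu_j\bigl((d_j+t-t',\,t-s]\bigr)\ge G_j(t-s).$$

Thus $A^{<t'}(s,t')\ge G(t-s)>0$. Applying Lemma 2(b) and letting $t'\downarrow t$ yields

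$$B^\theta(s)+G(t-s)-B^\theta(t-x)\le C(x^+)\quad\text{for }0\le x\le t, \tag{13}$$

where $C(x^+)$ is the right limit. For $x$ with $G(x)>0$, let $\Phi(x)$ be the supremum of the left side of (13) over all admissible triples with $t\ge x$. The triple with $\theta\equiv x$, $s=0$, $t=x$ shows that

$$G(x)\le\Phi(x)\le C(x^+). \tag{14}$$

We claim that $\Phi$ satisfies (2). Let $x,y,\tau$ be as in (2), let $z=x+y-\tau$, and let $(\theta,s,t)$ be admissible with $t\ge z$. Set $s_1=t-y$ and $t_1=s_1+\tau$. Let $\theta_1$ equal $\theta$ before $s_1$, and $t_1$ from $s_1$ on. Since $\theta\ge t\ge t_1$, the triple $(\theta_1,s_1,t_1)$ is admissible.

The two horizons produce the same arrivals in $[0,s_1)$, so $B^{\theta_1}=B^\theta$ on $[0,s_1]$. This interval contains $t_1-x=t-z$. The definition of $\Phi$, applied to the two triples, gives

$$\begin{aligned}
B^\theta(s)+G(t-s)-B^\theta(s_1)&\le\Phi(y),\\
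B^\theta(s_1)+G(\tau)-B^\theta(t-z)&\le\Phi(x).
\end{aligned}$$

Adding these and taking the supremum over $(\theta,s,t)$ proves the claim.

Finally, set $F(x)=\limsup_{\eta\downarrow0}\Phi(x-\eta)$ if $G(x)>0$, and $F(x)=0$ otherwise. By (14) and the left-continuity of $G$, we have $G\le F\le C$. Applying the claim to $x-\eta$, $y-\eta$, $\tau-\eta$ and letting $\eta\downarrow0$ shows that $F$ is $G$-subadditive. Lemma 1 now gives (12). ∎

For arbitrary flows, (12) is the weakest sufficient condition that uses only a bound on the sum.

**Corollary 1.** *Let $H\in\mathcal F_o$ be finite. All sets of fluid flows with $G\le H$ are schedulable if and only if $H\le C^H$.*

*Proof.* An $H$-subadditive function is $G$-subadditive, so sufficiency follows from Lemma 1 and Theorem 1.

Suppose that $H(z)>C^H(z)$ for some $z$. Unfolding (3), this strict inequality is witnessed by a finite expression, which involves $H$ at finitely many points. By left-continuity, a step function $G\le H$ in $\mathcal F_o$ with finitely many steps can approximate $H$ at these points so closely that $G(z)>C^G(z)$. Write $G$ as a sum of steps $S_j=b_j\mathbf 1_{t>d_j}$, and let $E_j=\delta_0$. By Theorem 2, these flows are not schedulable. ∎

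## V. Evaluation of the Schedulability Condition

All statements in this section concern fluid-flow traffic.

**Division without loss:** We first determine when the word "strict" can be dropped from the hypothesis of (1).

**Theorem 3.** *The following are equivalent.*

*(i) Every set of flows with $G\le C$ is schedulable.*

*(ii) Every pair of flows with $G\le C$ is schedulable.*

*(iii) $C$ is delayed concave, that is, $C^\uparrow$ is convex.*

Consequently, delayed concave guarantees can be divided recursively to any depth, by schedulers that know nothing of each other. They can also be divided across a path of such carriers, since the class is closed under convolution.

For delayed concave $C$, the scheduler can use $C$ in place of both $G$ and $F$, and then needs no envelopes. It meets all deadlines for every arrival pattern with $A^{<t}(s,t)\le C(t-s)$ for all $s\le t$. By Lemma 2(b) with $u=s$, no scheduler can ensure this for any other pattern.

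*Proof.* Under (iii), $C$ is $G$-subadditive for every $G\le C$, so (i) follows from Theorem 1. Clearly, (i) implies (ii).

Suppose that (iii) fails. A monotone, midpoint concave function on an open interval is concave. Hence there are $\tau$ and $h>0$ with $C(\tau)>0$ and $C(\tau)+C(\tau+2h)>2C(\tau+h)$. For small $\eta>0$, the values $a=C(\tau-\eta)$ and $b=C(\tau+2h-\eta)$ satisfy $a>0$ and $a+b>2C(\tau+h)$. Take two unconstrained flows with

$$S_1=a\,\mathbf 1_{t>\tau-\eta},\qquad S_2=(b-a)\,\mathbf 1_{t>\tau+2h-\eta}.$$

Then $G\le C$. A $G$-subadditive $F$ between $G$ and $C$ would give

$$a+b\le G(\tau)+F(\tau+2h)\le2F(\tau+h)\le2C(\tau+h),$$

a contradiction. By Theorem 2, the pair is not schedulable. ∎

**Subadditive service curves:** Subadditive curves that are not concave arise from window flow control. For these, at most one half of the guarantee is lost.

**Corollary 2.** *Let $C=\delta_T\otimes K$ with $K\in\mathcal F_o$ subadditive. Then all sets of flows with $G\le C/2$ are schedulable. No constant larger than $1/2$ is valid for all such $C$.*

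*Proof.* For $x,y>0$, subadditivity gives $K(x)\le\lceil x/y\rceil K(y)\le(1+x/y)K(y)$. Let $F$ vanish up to $T$, and set

$$F(T+x)=\tfrac12\inf_{y>0}(1+x/y)K(y),\qquad x>0.$$

Then $F$ is delayed concave and $C/2\le F\le C$, so Theorem 1 applies.

For sharpness, let $C(t)=c\lceil t\rceil$ for $t\ge0$, and take unconstrained flows with $S_1=\mathbf 1_{t>0}$ and $S_2=[t-1]^+$. Then $G(t)=\max\{1,t\}\le C(t)/c$ for $t>0$. If the flows are schedulable, Theorem 2 provides a $G$-subadditive $F$ between $G$ and $C$. Using (2) repeatedly with $x=1$ and $0<\tau<1$, we get

$$1+m(1-\tau)\le F(1+m(1-\tau))\le c+m(c-1)\quad\text{for all }m\ge0.$$

Letting $m\to\infty$ and then $\tau\downarrow0$ shows $c\ge2$. ∎

**Concave approximation:** Let $T$ be the latency of $G$. Let $\overline G$ vanish up to $T$ and equal the least concave majorant of $G$ on $(T,\infty)$. Comparing $\overline G$ with $C$ gives a simple test that is accurate within a factor of two.

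**Corollary 3.** *For every $C$, the inequality $\overline G\le C$ implies (12), and (12) implies $\overline G\le2C$. The factor 2 cannot be reduced.*

*Proof.* For the first claim, take $F=\overline G$. For the second, let $F$ be as in Lemma 1, let $T<\tau<z$, and set $h=z-\tau$. By (2), $F(\tau+mh)\le mF(z)$ for all $m\ge1$. For $t>T$, the choice $m=\lceil(t-T)/h\rceil$ yields

$$G(t)\le G(\tau+mh)\le\bigl(1+(t-T)/h\bigr)C(z).$$

The right side is affine in $t$, so it also bounds $\overline G$. Setting $t=z$ and letting $\tau\downarrow T$ gives $\overline G(z)\le2C(z)$.

For sharpness, fix $0<\varepsilon<1$. Let $G=\varepsilon$ and $C=(1+\varepsilon)/2$ on $(0,1]$, and let $G=C=1$ on $(1,\infty)$. Then $F=C$ satisfies (2). Indeed, for $x,y\le1$, the right side is $1+\varepsilon$ and the left side is no larger. If, say, $y>1$, the inequality reduces to $G(\tau)\le C(x)$. So (12) holds, while $\overline G(1)=1=2C(1)/(1+\varepsilon)$. ∎

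**Step functions:** Suppose that $G$ and $C$ take the values $g_n$ and $c_n$ on $(n-1,n]$, for $n\ge1$. Define recursively

$$f_n=\min\Bigl\{c_n,\ \min\bigl\{f_i+f_j-g_k\mid k\le\min\{i,j\},\ i+j-k+1=n,\ g_k>0\bigr\}\Bigr\}. \tag{15}$$

Then (12) holds if and only if $g_n\le f_n$ for all $n$.

To see this, let $F$ be as in Lemma 1, and set $\varphi_n=\limsup_{\eta\downarrow0}F(n-\eta)$. Using (2) with $x=i-\eta$, $y=j-\eta$ and $\tau=k-1+\eta$ gives $\varphi_{i+j-k+1}+g_k\le\varphi_i+\varphi_j$. By induction, $g_n\le\varphi_n\le f_n$. Conversely, suppose that $g_n\le f_n$ for all $n$. Let $F(0)=0$ and $F(t)=\inf_{n\ge t}f_n$ for $t>0$, so that $G\le F\le C$. For integers $i\ge x$, $j\ge y$ and $k=\lceil\tau\rceil$, we have $x+y-\tau\le i+j-k+1$, so (15) implies (2).

Computing $f_1,\dots,f_n$ takes $O(n^3)$ operations.

## VI. Packetized Systems

The fluid-flow release function is an infimum over chains, which is not convenient to implement. For packets, there is a more direct rule.

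We assume that packets have size at most $\ell_{\max}$, that they arrive and are released as a whole, and that finitely many arrive in any bounded interval. A packet's deadline is the supremum of the fluid-flow deadlines of its bits. By (4), the packets that arrive at or after $s$ and have a deadline before $t$ have total size at most $G(t-s)$. As before, $G$ may be replaced throughout by a finite upper bound in $\mathcal F_o$.

Let $d$ be the smallest deadline of a waiting packet, with ties broken in order of arrival. Let $L$ be the total size of the packets released so far. The scheduler releases this packet at the first time $s$ at which

$$L+G(t-s)\le B(u)+F(t-u)\quad\text{for all }u\in[0,s]\text{ and }t\le d\text{ with }G(t-s)>0. \tag{16}$$

Arrivals at time $s$ are queued before the test, and the test is repeated immediately after each release.

The first such time is well defined. For $u$ after the last release, (16) holds automatically. Between arrivals and releases, its left side is non-increasing and right-continuous in $s$.

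**Theorem 4.** *Let $F$ be $G$-subadditive with $G\le F\le[C-\ell_{\max}]^+$. Under the rule (16), every packet leaves the carrier by its deadline.*

If $C$ is delayed concave, we may take $F=[C-\ell_{\max}]^+$, and the hypothesis becomes exactly (1).

*Proof.* Let $p$ be a packet with arrival time $a$ and finite deadline $d$, and let $T$ be the latency of $G$. Since $G(t-a)>0$ for all $t>d$, we have $a\le d-T$. From time $d-T$ on, (16) is void for all deadlines up to $d$. So $p$ is released at some time $\rho\le d-T$. Let $M$ be the total size of the packets released up to and including $p$.

Let $q$ be the last packet released before $p$ that has a deadline $d_q>d$, and let $\sigma$ be its release time. If there is none, set $\sigma=-\infty$ and $d_q=\infty$. The packets released after $q$, up to and including $p$, have deadlines at most $d$. They therefore arrived after $\sigma$.

Call a pair of times $(u,t)$ with $0\le u\le\rho$ and $d<t\le d_q$ *bad* if

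$$B(u)+F(t-u)+\ell_{\max}<M.$$

Suppose that there is a bad pair. Since $B$ takes finitely many values on $[0,\rho]$, we can choose one that minimizes $B(u)$.

If $u\le\sigma$, then $M\le L+\ell_{\max}+G(t-\sigma)$, where $L$ is the amount released before $q$. Also $G(t-\sigma)>0$. The test (16) passed by $q$ shows that the pair is not bad.

Hence $u>\sigma$. The packets released from time $u$ on, up to and including $p$, have deadlines at most $d$ and total size $M-B(u)>G(t-u)$. So one of them arrived before $u$. Choose $v<u$ so close to $u$ that no packet arrives or is released in $[v,u)$, and such that $t''=t-u+v>d$.

At time $v$, a packet with deadline at most $d$ fails the test, with $L=B(u)$. Thus there are $u'\le v$ and $t'\le d$ with $G(t'-v)>0$ and

$$B(u')+F(t'-u')<B(u)+G(t'-v).$$

Since $F(t'-u')\ge G(t'-v)$, we have $B(u')<B(u)$. Applying (2) with $x=t'-u'$, $y=t-u$ and $\tau=t'-v$ gives

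$$\begin{aligned}
B(u')+F(t''-u')&\le B(u')+F(t'-u')-G(t'-v)+F(t-u)\\
&<B(u)+F(t-u).
\end{aligned}$$

So $(u',t'')$ is bad, which contradicts the minimality of $B(u)$. There is thus no bad pair.

Now let $d<t\le d_q$. For $u\le\rho$ we have $t-u>T$, so $F(t-u)>0$, and hence $C(t-u)\ge F(t-u)+\ell_{\max}$. For $u>\rho$ we have $B(u)\ge M$. Together, these give $D(t)\ge B\otimes C(t)\ge M$. Since $t$ can be arbitrarily close to $d$, packet $p$ departs by time $d$. ∎

For piecewise linear convex max-plus service curves, the rule has a closed form. Suppose that (1) holds, and that $[C-\ell_{\max}]^+$ vanishes up to $T$ and equals $K(t-T)$ afterwards, where

$$K(x)=\min_{1\le i\le n}\{b_i+r_ix\},\qquad r_1>\dots>r_n>0,\quad b_i\ge0,$$

and no segment is redundant. We use this curve in place of both $G$ and $F$.

The scheduler keeps one VirtualClock [12] per segment. Initially $V_i=0$. When a packet of size $\ell$ is released at time $s$, the clock is updated to $V_i\leftarrow\max\{V_i,s\}+\ell/r_i$. Then

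$$\sup_{0\le u\le s}\{L-B(u)-r_i(s-u)\}=r_i[V_i-s]^+,$$

since both sides are the backlog of a link of rate $r_i$ fed by the releases.

Consider a packet with finite deadline $d$, and let $y=d-T-s$. The test is void if $y\le0$. Otherwise, it requires that

$$K(x)-r_ix\le b_i-r_i[V_i-s]^+\quad\text{for all }i\text{ and }0<x\le y.$$

The left side never exceeds $b_i$, so $[V_i-s]^+$ can be replaced by $V_i-s$. The left side increases until the $i$th segment begins, where it reaches $b_i$. Its supremum over $(0,y]$ is therefore $\min_{k\le i}\{b_k+r_ky\}-r_iy$. The test becomes

$$\min_{k\le i}\{b_k+r_ky\}\le b_i+r_i(d-T-V_i)\quad\text{for all }i.$$

Solving for $s$, the packet is released as soon as

$$s\ \ge\ d-T-\left[\min_{1\le i\le n}\ \max_{k\le i}\ \frac{b_i-b_k+r_i(d-T-V_i)}{r_k}\right]^+. \tag{17}$$

Thus, $n$ numbers suffice in addition to the state of an ordinary SCED scheduler. For one segment, (17) reads $s\ge\min\{V_1,d-T\}$. A packet is then sent when the token bucket is full or at the last possible moment, which is the lazy principle of [9].

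## VII. Conclusions

We showed that a minimum service curve of a FIFO element can be divided among flows by a SCED scheduler that keeps a reserve for future arrivals. For fluid-flow traffic, the condition $G\le C^G$ is always sufficient, and it is exact when each $E_j\otimes S_j$ is delayed concave. Convex max-plus service curves, whose piecewise linear members make deadlines easy to compute in [2], are precisely the guarantees that can always be divided without loss. We have not determined the exact condition for an individual set of flows outside this class, and our packet-level condition is only shown to be sufficient.
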